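# Worst-Case Last-Iterate Rates of a Synthetic Viscosity Algorithm and of the Takahashi–Tamura Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the synthetic algorithm of Abkar and Shekarbaigi with strictly pseudo-contractive families, a relaxed pair of nonexpansive mappings, constant inner weights and viscosity parameters $a_n=c/(n+n_0)$. Let $1-\theta/(n+n_0)$ be the contraction factor of the viscosity step. In Hilbert space, the worst-case residual of the $n$-th iterate has exact order $n^{-(1+2\theta)/4}$ if $0\le\theta<1/2$, and $n^{-1/2}$ if $\theta>1/2$. At $\theta=1/2$ we determine it up to a factor $\sqrt{\log n}$. For $c=0$, which includes the Takahashi–Tamura iteration with constant weights, we also treat $\mathbb R^d$, $d\ge2$. There the exact order is $\min\{\sqrt{d/n},n^{-1/4}\}$ for affine mappings, while for nonlinear mappings it lies between $n^{-1/4-3/(4\lfloor d/2\rfloor)}$ and $n^{-1/4-1/(4(d+1))}$.

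*2020 Mathematics Subject Classification.* 47H09, 47J25, 47J26.

*Keywords.* Synthetic algorithm, viscosity method, common fixed point, last iterate, lower bound.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. Given $\Upsilon:C\times C\to\mathbb R$, we put
$$EP(\Upsilon)=\{x\in C:\ \Upsilon(x,y)\ge0\ \text{ for all } y\in C\}.$$
The fixed point set of a mapping $T$ is written $Fix(T)$.

**Definition 1.1.** ([2]) *For $\kappa\in[0,1)$, a mapping $T:\mathcal H\to\mathcal H$ is $\kappa$-strictly pseudo-contractive if*
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2,\quad\forall x,y\in\mathcal H.$$
*It is nonexpansive if this holds with $\kappa=0$, and firmly nonexpansive if it holds with $\kappa=-1$.*

Takahashi and Tamura in [3] studied the weak convergence of the scheme
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nR\big((1-\mu_n)x_n+\mu_nQx_n\big)\tag{1}$$
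for two nonexpansive mappings $Q$ and $R$. Moudafi in [4] obtained strong convergence for a nonexpansive mapping by mixing it with a contraction $f$; a constant $f$ gives Halpern's method. Marino and Xu in [5] added a strongly positive operator $A$.

Abkar and Shekarbaigi in [1] joined these devices with an equilibrium problem and two finite families $\{T_i\}$, $\{S_i\}$. With constant inner weights, their synthetic algorithm is the case $\lambda=\mu=1$ of
$$\begin{cases}
\Upsilon(u_n,y)+\frac1r\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=\alpha u_n+\beta x_n+\sum_{i=1}^m\gamma_iT_iu_n,\\
v_n=(1-\mu)y_n+\mu Qy_n,\\
w_n=\Lambda_0v_n+\sum_{i=1}^m\Lambda_iS_iv_n,\\
z_n=(1-\lambda)x_n+\lambda Rw_n,\\
x_{n+1}=a_n\gamma f(z_n)+(I-a_nA)z_n.
\end{cases}\tag{2}$$

We have restored the relaxation parameters of (1), because some averaging of the pair is necessary. Indeed, take $\lambda=\mu=1$, $C=\mathcal H=\mathbb R$, $\Upsilon=0$, $T_i=S_i=A=I$, $Q=R=-I$, $\gamma=1$, $f\equiv1$ and $x_0=1$. Then $x_n=1$ for all $n$, although $0$ is the only common fixed point. Thus [1, Theorem 3.1] needs a further hypothesis.

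The rate of convergence is the announced subject of [1], where a viscosity term is preferred to a Halpern term on the ground of speed. No general rate is proved there.

For one nonexpansive mapping, residual rates are well understood. Cominetti, Soto and Vaisman in [6] obtained $O(n^{-1/2})$ for Mann's iteration in normed spaces. Sabach and Shtern in [7] obtained $O(1/n)$ for a viscosity method, and the optimal constant for Halpern's method is given in [8, 9]. For families, Borwein, Li and Tam in [10] and Sulaver in [11] derived rates from Hölder error bounds. For cyclic projections onto subspaces of $\mathbb R^d$, Evron et al. in [12] bounded the residual by $O(\min\{\sqrt{d/n},n^{-1/4}\})$, and Reich and Zalas in [13] showed that for such projections the exponent $1/4$ improves to $1/2$.

In this paper we assume no error bound and ask how well the last iterate of (2) satisfies each individual constraint. For strictly pseudo-contractive families and $a_n=c/(n+n_0)$, Theorem 3.1 gives the exact worst-case exponent. Theorem 3.2 does the same for the unrelaxed algorithm of [1] with a firmly nonexpansive pair. Theorem 3.3 treats $\mathbb R^d$ when $a_n=0$. It shows that the order $n^{-1/2}$ fails for (1) already in $\mathbb R^8$. The order $n^{-1/4}$ appears in dimension about $\log n$ for nonlinear pairs, but only in dimension about $\sqrt n$ for affine pairs. Our lower bounds use $T_i=S_i=I$, so they apply to all three classes of families considered in [1].

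Several ingredients are borrowed. Descent inequalities like Lemma 2.3 are standard, and with the single-mapping estimates they give the upper bound of Theorem 3.1 for $c=0$ and for large $c$. The affine upper bound is the analogue of that in [12]. Shifts and binomial laws are familiar tools for such iterations [6, 14], and our use of almost periods was suggested by the recurrence of contraction semigroups [15]. The contributions of this paper are the lower bounds, the upper bound for intermediate $c$, and the nonlinear dependence on the dimension.

## 2. Preliminaries

We impose the usual conditions on the bifunction:

- **(C1)** $\Upsilon(x,x)=0$;
- **(C2)** $\Upsilon(x,y)+\Upsilon(y,x)\le0$;
- **(C3)** $\limsup_{t\downarrow0}\Upsilon(tz+(1-t)x,y)\le\Upsilon(x,y)$;
- **(C4)** $\Upsilon(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [16]. *Under (C1)–(C4) and for $r>0$, the first line of (2) has a unique solution $u_n=J_rx_n\in C$. The mapping $J_r$ is firmly nonexpansive on $\mathcal H$, and $Fix(J_r)=EP(\Upsilon)$.*

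**Lemma 2.2.** [17]. *A $\kappa$-strictly pseudo-contractive mapping is Lipschitz with constant $(1+\kappa)/(1-\kappa)$.*

All mappings are defined on $\mathcal H$, so that (2) always makes sense. Our standing hypotheses are as follows.

- **(H1)** $\Upsilon$ satisfies (C1)–(C4). The $T_i$ are $\kappa$-strictly and the $S_i$ are $\iota$-strictly pseudo-contractive, and $Q,R$ are nonexpansive. The set $F$ of common fixed points of $J_r,T_i,S_i,Q,R$ is nonempty.
- **(H2)** $r>0$, $\alpha>\kappa$, $\beta\ge0$, $\gamma_i>0$, $\Lambda_0>\iota$, $\Lambda_i>0$ and $0<\lambda,\mu<1$, with $\alpha+\beta+\sum_{i=1}^m\gamma_i=\sum_{i=0}^m\Lambda_i=1$.
- **(H3)** $f$ is $b$-Lipschitz with $0\le b<1$, and $A$ is self-adjoint with $\overline\gamma I\le A\le MI$. Moreover $\gamma>0$, $\nu:=\overline\gamma-\gamma b>0$, and $a_n=c/(n+n_0)$ with $c\ge0$, $n_0\ge1$, $cM<n_0$.

The numerical parameters in (H1)–(H3), including $m$, are fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on them, and never on $n$ or the dimension. We put
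$$\theta=c\nu,\qquad\rho=\lambda\mu,\qquad \operatorname{Res}(x)=\max_{Z\in\{J_r,T_i,S_i,Q,R\}}\|x-Zx\|.$$
For $p\in F$ let $D=\|x_0-p\|+c\|Ap-\gamma f(p)\|$. The worst-case residual is
$$E_n=\sup\ \operatorname{Res}(x_n)/D,$$
the supremum being over all spaces, data, starting points and $p\in F$ with $D>0$. In upper bounds we may assume $D=1$, by multiplying the inner product and $\Upsilon$ by the same constant.

Let $u,y,v,w$ and $Wx$ be the outputs of the first five lines of (2) for the input $x$. Define $g=I-W$ and
$$\Psi x=\big(x-u,\ (u-T_iu)_{i},\ y-Qy,\ (v-S_iv)_{i},\ x-Rw\big)\in\mathcal H^{2m+3}.$$
For $p\in F$ we have $Wp=p$ and $\Psi p=0$.

**Lemma 2.3.** *For all $x,x'\in\mathcal H$ we have $\operatorname{Res}(x)\lesssim\|\Psi x\|$ and*
$$\|gx-gx'\|^2\le\|\Psi x-\Psi x'\|^2\lesssim\|x-x'\|^2-\|Wx-Wx'\|^2\le2\|x-x'\|\,\|gx-gx'\|.\tag{3}$$

*Proof.* Let $\Delta$ denote the difference between the values of a quantity at $x$ and at $x'$. For convex weights $t_i$,
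$$\Big\|\sum_i t_ih_i\Big\|^2=\sum_i t_i\|h_i\|^2-\sum_{i<j}t_it_j\|h_i-h_j\|^2.$$
This identity, Definition 1.1 and Lemma 2.1 give
$$\begin{aligned}
\|\Delta y\|^2&\le\|\Delta x\|^2-(1-\beta)\|\Delta(x-u)\|^2-(\alpha-\kappa)\textstyle\sum_{i=1}^m\gamma_i\|\Delta(u-T_iu)\|^2,\\
\|\Delta v\|^2&\le\|\Delta y\|^2-\mu(1-\mu)\|\Delta(y-Qy)\|^2,\\
\|\Delta w\|^2&\le\|\Delta v\|^2-(\Lambda_0-\iota)\textstyle\sum_{i=1}^m\Lambda_i\|\Delta(v-S_iv)\|^2,\\
\|\Delta W\|^2&\le(1-\lambda)\|\Delta x\|^2+\lambda\|\Delta w\|^2-\lambda(1-\lambda)\|\Delta(x-Rw)\|^2.
\end{aligned}$$
Successive substitution proves the middle inequality of (3). The first inequality holds because $gx=\lambda(x-Rw)$. The last holds because $\|\Delta x\|^2-\|\Delta W\|^2=2\langle\Delta x,\Delta g\rangle-\|\Delta g\|^2$.

Each of $u,y,v,w$ is at distance $\lesssim\|\Psi x\|$ from $x$. Lemma 2.2 therefore gives $\operatorname{Res}(x)\lesssim\|\Psi x\|$. □

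All our examples have the following form. Let $X$ be a Hilbert space, and let $\xi\mapsto(N\xi,\chi(\xi))$ be a nonexpansive mapping of $X$ into $X\oplus\mathbb R$ which vanishes at $0$. Take $C=\mathcal H=X\oplus\mathbb R$, $\Upsilon=0$, $T_i=S_i=I$ and
$$Q(\xi,s)=(N\xi,\chi(\xi)),\qquad R(\xi,s)=(\xi,0).\tag{4}$$
Then (H1) holds, $0\in F$, and
$$W(\xi,0)=\big((1-\rho)\xi+\rho N\xi,\ 0\big),\qquad\operatorname{Res}(\xi,0)\ge|\chi(\xi)|.\tag{5}$$

The next lemma turns a narrow peak along a linear orbit into a large residual.

**Lemma 2.4.** *Let $c=0$. Let $V=(1-\rho)I+\rho U$, where $U$ is linear on $X$ and $\|U\|\le1$. Let $e,\xi_0\in X$ with $\|e\|=1$, and let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz with $\varphi(0)=0$. Put $\varphi_t=|\varphi(\langle e,V^t\xi_0\rangle)|$ and suppose that $\varphi_n>0$. Then there is a pair (4), linear if $\varphi$ is linear, such that the iteration started at $(\xi_0,0)$ satisfies*
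$$\operatorname{Res}(x_n)^2\ge\frac{\varphi_n^3}{8\sum_{t=0}^n\varphi_t}.$$

*Proof.* Let $\sigma=\varphi_n/(2\sum_{t=0}^n\varphi_t)\le1/2$, and define
$$N\xi=U\big(\xi-\sigma\varphi(\langle e,\xi\rangle)e\big),\qquad\chi(\xi)=\sqrt\sigma\,\varphi(\langle e,\xi\rangle).$$
For differences at two points we have $\Delta\varphi\,\langle e,\Delta\xi\rangle\ge(\Delta\varphi)^2$. Hence
$$\|\Delta N\|^2+(\Delta\chi)^2\le\|\Delta\xi\|^2+(-2\sigma+\sigma^2+\sigma)(\Delta\varphi)^2\le\|\Delta\xi\|^2,$$
so the pair is admissible.

Write $x_t=(\xi_t,0)$. The mapping $(1-\rho)I+\rho N$ is nonexpansive, and at $V^t\xi_0$ it differs from $V$ by at most $\sigma\varphi_t$. By induction,
$$\|\xi_n-V^n\xi_0\|\le\sigma\sum_{t<n}\varphi_t\le\varphi_n/2.$$
Thus $|\chi(\xi_n)|\ge\sqrt\sigma\,\varphi_n/2$, and (5) gives the claim. □

## 3. Main Results

**Theorem 3.1.** *Assume (H1)–(H3), and let $\theta=c(\overline\gamma-\gamma b)$. For $n\ge2$,*
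$$E_n\asymp\begin{cases}n^{-(1+2\theta)/4},&0\le\theta<1/2,\\ n^{-1/2},&\theta>1/2.\end{cases}$$
*If $\theta=1/2$, then $\sqrt{(\log n)/n}\lesssim E_n\lesssim(\log n)/\sqrt n$. All these lower bounds are attained with one linear pair $Q,R$, independent of $n$.*

*Proof.* In Steps 1–4 we take $D=1$ and write
$$G=A-\gamma f,\qquad\tau=\min\{\theta,3/4\},\qquad\psi_t=\Psi x_t,\qquad g_t=gx_t.$$
Thus $z_t=Wx_t$ and $x_{t+1}=(I-a_tG)z_t$. By (3), $W$ is nonexpansive.

*Step 1. We bound the increments $\delta_q(t)=\|x_{t+q}-x_t\|$.* Since $\|I-a_tA\|\le1-a_t\overline\gamma$, the mapping $I-a_tG$ is $(1-a_t\nu)$-Lipschitz. Therefore
$$\|x_{t+1}-p\|\le(1-a_t\nu)\|x_t-p\|+a_t\|Gp\|.$$
Induction gives $\|x_t-p\|\lesssim1$. It follows that $c\|Gz_t\|\lesssim1$ and
$$\|x_{t+1}-z_t\|\lesssim1/(t+1).\tag{6}$$
Next,
$$x_{t+q+1}-x_{t+1}=(I-a_tG)z_{t+q}-(I-a_tG)z_t+(a_t-a_{t+q})Gz_{t+q}.$$
Hence, for a constant $K$,
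$$\delta_q(t+1)\le\Big(1-\frac{\tau}{t+n_0}\Big)\|z_{t+q}-z_t\|+\frac{Kq}{(t+n_0)^2}.\tag{7}$$
We have $\|z_{t+q}-z_t\|\le\delta_q(t)$, and $1-\tau/s\le(s/(s+1))^\tau$ for $s\ge1$. Multiply (7) by $(t+n_0+1)^\tau$ and sum from time $q$ onward. Since $\tau\le3/4$, we obtain
$$(t+n_0)^\tau\delta_q(t)\lesssim q^\tau+q\sum_{j\ge q}j^{\tau-2}\lesssim q^\tau.$$
That is,
$$\delta_q(t)\lesssim(q/t)^\tau,\qquad1\le q\le t.\tag{8}$$

*Step 2. We show that, for $1\le q\le n$,*
$$\sum_{t\ge n}\|\psi_{t+q}-\psi_t\|^2\lesssim(q/n)^{2\tau},\qquad\sum_{t=n}^{2n}\|\psi_t\|^2\lesssim1.\tag{9}$$
By (7),
$$\delta_q(t+1)^2-\|z_{t+q}-z_t\|^2\le\frac{2Kq\,\delta_q(t+1)}{(t+n_0)^2}.$$
Apply (3) to $x_{t+q}$ and $x_t$, and telescope. By (8), the first sum in (9) is
$$\lesssim\delta_q(n)^2+(q/n)^{1+\tau}\lesssim(q/n)^{2\tau}.$$
For the second sum, apply (3) to $x_t$ and $p$. Together with (6), this gives
$$\|\psi_t\|^2\lesssim\|x_t-p\|^2-\|x_{t+1}-p\|^2+K'/(t+1)$$
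for a constant $K'$. Now sum over $n\le t\le2n$.

*Step 3. We show that*
$$\|g_t\|\lesssim t^{-(1+\tau)/2},\qquad t\ge2.\tag{10}$$
Let $n\ge1$ and $L=\lceil\sqrt n\,\rceil$. For $n\le t\le2n$ write
$$g_t=\frac1L\sum_{q=0}^{L-1}g_{t+q}+\frac1L\sum_{q=0}^{L-1}(g_t-g_{t+q}).$$
By (6) and (8), the first term has norm $\lesssim\delta_L(t)/L+1/n\lesssim n^{-(1+\tau)/2}$. By convexity, (3) and (9), the squared norms of the second term, summed over $t$, are $\lesssim n^{-\tau}$. Hence some $t_0\in[n,2n]$ satisfies $\|g_{t_0}\|\lesssim n^{-(1+\tau)/2}$.

For $t\ge t_0$, (7) gives $\delta_1(t)\le\delta_1(t_0)+K/n$. Also, $\delta_1(t)$ and $\|g_t\|$ differ by $O(1/t)$, by (6). Thus $\|g_t\|\lesssim n^{-(1+\tau)/2}$ for all $t\ge2n$, which proves (10).

*Step 4. We prove the upper bounds.* Since $\|\psi_n\|\lesssim1$, we may assume $n\ge4$. Put
$$\overline\psi_L=\frac1L\sum_{t=n}^{n+L-1}\psi_t.$$
Let $L_0\in[\sqrt n,2\sqrt n)$ and $L_1\in(n/2,n]$ be powers of two; then $L_0\le L_1$. For $1\le q<L_0$, the estimates (3), (8) and (10) give
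$$\|\psi_n-\psi_{n+q}\|^2\lesssim\delta_q(n)\big(\|g_n\|+\|g_{n+q}\|\big)\lesssim n^{-1/2-\tau}.$$
Hence $\|\psi_n-\overline\psi_{L_0}\|\lesssim n^{-(1+2\tau)/4}$. By (9) and the Cauchy–Schwarz inequality, $\|\overline\psi_{L_1}\|\lesssim n^{-1/2}$ and, for $L\le n$,
$$\|\overline\psi_{2L}-\overline\psi_L\|=\frac1{2L}\Big\|\sum_{t=n}^{n+L-1}(\psi_{t+L}-\psi_t)\Big\|\lesssim L^{\tau-1/2}n^{-\tau}.$$
Consequently,
$$\operatorname{Res}(x_n)\lesssim\|\psi_n\|\lesssim n^{-(1+2\tau)/4}+n^{-1/2}+n^{-\tau}\sum_{L_0\le2^j<L_1}2^{j(\tau-1/2)}.$$
The last term is $O(n^{-(1+2\tau)/4})$, $O(n^{-1/2}\log n)$ or $O(n^{-1/2})$, according as $\tau<1/2$, $\tau=1/2$ or $\tau>1/2$. This proves the upper bounds.

*Step 5. We prove the lower bounds.* In (4) take $X=\ell^2(\{0,1,\dots\})$, let $N=B$ be the backward shift $(B\xi)(k)=\xi(k+1)$, and let $\chi(\xi)=\xi(0)$. The mapping $(B,\chi)$ is a linear isometry, and $F=\{0\}$. For $h\in X$ take
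$$A=\overline\gamma I,\qquad f(x)=bx+\frac\nu\gamma(h,0),\qquad x_0=(h,0).$$
Then $D=(1+\theta)\|h\|$ and $x_t=(\xi_t,0)$, where
$$\xi_{t+1}=\theta_th+(1-\theta_t)\big((1-\rho)I+\rho B\big)\xi_t,\qquad\theta_t=\frac{\theta}{t+n_0}<1.$$

Put $\Pi_\ell=\prod_{t=\ell}^{n-1}(1-\theta_t)$ for $0\le\ell\le n$. Taking logarithms shows that $\Pi_\ell\asymp(\ell/n)^\theta$ for $1\le\ell\le n$. Let $Y$ be a random variable in $\{0,\dots,n\}$ with $\mathbb P(Y\le\ell)=\Pi_\ell$. Given $Y$, let $Z$ be binomial with parameters $n-Y$ and $\rho$, and let $P_n(k)=\mathbb P(Z=k)$. Unrolling the recursion gives $\xi_n=\sum_kP_n(k)B^kh$. By (5),
$$\operatorname{Res}(x_n)\ge|\langle P_n,h\rangle|.\tag{11}$$
The choice $h=P_n$ yields $E_n\gtrsim\|P_n\|$.

Given $Y$, the variance of $Z$ is at most $n/4$. So $|Z-\rho(n-Y)|\le\sqrt n$ with conditional probability at least $3/4$. For an integer $\ell\in[\sqrt n,n]$ it follows that
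$$\mathbb P(|Z-\rho n|\le2\ell)\ge\tfrac34\Pi_\ell.$$
This event involves at most $5\ell$ values of $Z$, so the Cauchy–Schwarz inequality gives $\|P_n\|\gtrsim\ell^{-1/2}(\ell/n)^\theta$. Taking $\ell=\lceil\sqrt n\,\rceil$ and $\ell=n$, we obtain
$$\|P_n\|\gtrsim\max\{n^{-(1+2\theta)/4},\,n^{-1/2}\}.\tag{12}$$

Finally let $\theta=1/2$. Then $\mathbb P(Y=j)=\theta_{j-1}\Pi_j\gtrsim(jn)^{-1/2}$ for $1\le j\le n$. If $2\sqrt n/\rho\le\ell\le n/2$, it follows that
$$\mathbb P\Big(\frac{\rho\ell}2\le\rho n-Z\le\frac{5\rho\ell}2\Big)\ge\frac34\,\mathbb P(\ell<Y\le2\ell)\gtrsim\sqrt{\ell/n}.$$
At most $3\ell$ values of $Z$ are involved, so they contribute $\gtrsim1/n$ to $\|P_n\|^2$. These sets of values are disjoint when $\ell$ runs through the powers of $8$. For large $n$ there are $\gtrsim\log n$ admissible powers, and therefore $\|P_n\|^2\gtrsim(\log n)/n$. For bounded $n$ use (12). □

The example of Step 5 also explains why we measure residuals. If $h$ is a unit vector spread evenly over the first $k$ coordinates, then $\|x_n\|^2\ge1-n/k$. Hence the distance to $F$ has no uniform rate at all.

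We next treat the algorithm of [1] without the added relaxations.

**Theorem 3.2.** *Let $\lambda=\mu=1$, require $Q$ and $R$ to be firmly nonexpansive, and keep the rest of (H1)–(H3). Then the worst-case residual over this class satisfies all the estimates of Theorem 3.1.*

*Proof.* In the proof of Lemma 2.3, replace the second and fourth inequalities by
$$\|\Delta v\|^2\le\|\Delta y\|^2-\|\Delta(y-Qy)\|^2,\qquad\|\Delta W\|^2\le\|\Delta w\|^2-\|\Delta(w-Rw)\|^2.$$
The last component of $\Psi$ is then controlled through the identity
$$x-Rw=(1-\beta)(x-u)+\sum_{i=1}^m\gamma_i(u-T_iu)+(y-Qy)+\sum_{i=1}^m\Lambda_i(v-S_iv)+(w-Rw).$$
So Lemma 2.3 remains true, and Steps 1–4 apply.

In Step 5, replace $Q$ by the firmly nonexpansive mapping $(I+Q)/2$. The projection $R$ is already firmly nonexpansive. Then (5) holds with $\rho=1/2$ and with $|\chi|/2$ in place of $|\chi|$, and the lower bounds follow. □

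For $c=0$, let $E_n(d)$ be the supremum defining $E_n$, restricted to $\mathcal H=\mathbb R^d$. Let $E_n^{\rm aff}(d)$ be its further restriction to affine $J_r,T_i,S_i,Q,R$.

**Theorem 3.3.** *Assume (H1)–(H3) with $c=0$. For all $n\ge2$ and $d\ge2$, with constants independent of both,*
$$E_n^{\rm aff}(d)\asymp\min\big\{\sqrt{d/n},\ n^{-1/4}\big\},\tag{13}$$
$$n^{-\frac14-\frac3{4\lfloor d/2\rfloor}}\lesssim E_n(d)\lesssim n^{-\frac14-\frac1{4(d+1)}}.\tag{14}$$
*The same estimates hold for the iteration (1) with constant $\lambda_n=\lambda$ and $\mu_n=\mu$ in $(0,1)$.*

*Proof.* The iteration (1) is a special case of (2), and our examples have the form (4). So the last assertion will follow from the proofs of (13) and (14).

*Step 1. The upper bounds.* Let $\|x_0-p\|=1$. Now $x_{t+1}=Wx_t$, so $\|g_t\|$ is nonincreasing, and (3) gives
$$\sum_{t\ge0}\|\psi_t\|^2\lesssim1,\qquad\|g_t\|\lesssim n^{-1/2}\quad(t\ge n).\tag{15}$$

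In the affine case translate $p$ to $0$, so that $W$ and $\Psi$ are linear. Since $\|W\|\le1$, the operator norms $\|\Psi W^t\|$ are nonincreasing. Applying (15) to the vectors of an orthonormal basis $e_1,\dots,e_d$, we get
$$(n+1)\|\Psi W^n\|^2\le\sum_{t=0}^n\sum_{j=1}^d\|\Psi W^te_j\|^2\lesssim d.$$
Together with Theorem 3.1, this is the upper bound in (13).

In general, put $\varepsilon=3n^{-1/(2(d+1))}$. The unit ball about $p$ contains the orbit and is covered by at most $(3/\varepsilon)^d$ balls of radius $\varepsilon$. One of them contains $x_i$ for all $i$ in a set $\mathcal I\subset\{0,\dots,n\}$ with $|\mathcal I|\ge n(\varepsilon/3)^d$. Let $i_0=\min\mathcal I$. For each $q\in\mathcal I-i_0$,
$$\|x_{n+q}-x_n\|\le\|x_{i_0+q}-x_{i_0}\|\le2\varepsilon.$$
By (15), one such $q$ satisfies $\|\psi_{n+q}\|^2\lesssim1/|\mathcal I|$. By (3) and (15), $\|\psi_n-\psi_{n+q}\|^2\lesssim\varepsilon n^{-1/2}$. Therefore
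$$\|\psi_n\|^2\lesssim\frac{(3/\varepsilon)^d}{n}+\frac{\varepsilon}{\sqrt n}=4n^{-\frac12-\frac1{2(d+1)}},$$
which is the upper bound in (14).

*Step 2. Admissible linear orbits.* Put $s=1-\rho/n$ and $\Omega=\rho/\sqrt n$. Then $s^n\ge1/4$. For $0\le\omega\le\Omega$,
$$|se^{i\omega}-(1-\rho)|^2=\rho^2(1-1/n)^2+2s(1-\rho)(1-\cos\omega)\le\rho^2(1-1/n)^2+\omega^2\le\rho^2.$$
Also $1-2\rho\le s^4\le1$. Identify $\mathbb C$ with the Euclidean plane. Then every diagonal operator with entries $se^{i\omega}$, $0\le\omega\le\Omega$, or $s^4$ is of the form $V$ required in Lemma 2.4. An example of dimension less than $d$ extends to $\mathbb R^d$ by letting $Q$ and $R$ annihilate the additional coordinates.

*Step 3. The affine lower bound.* Let $k=\min\{\lfloor d/2\rfloor,\lceil\rho\sqrt n/\pi\rceil\}$, and consider the normalized Fejér kernel
$$\Gamma(q)=\Big|\frac1k\sum_{j=0}^{k-1}e^{i\pi jq/n}\Big|^2=\sum_{j=0}^{k-1}c_j\cos\frac{\pi jq}n.$$
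Here $c_j>0$, $\sum_jc_j=1$ and $c_0=1/k$, and all the frequencies $\pi j/n$ lie in $[0,\Omega]$. On $X=\mathbb R\oplus\mathbb C^{k-1}$ take
$$V=\operatorname{diag}(se^{i\pi j/n})_j,\qquad e=(\sqrt{c_j})_j,\qquad\xi_0=((-1)^j\sqrt{c_j})_j,\qquad\varphi(y)=y.$$
Then $\|\xi_0\|=1$ and $\varphi_t=s^t\Gamma(n-t)$. Hence $\varphi_n\ge1/4$ and
$$\sum_{t=0}^n\varphi_t\le\sum_{q=0}^{2n-1}\Gamma(q)=\frac{2n}k.$$
Lemma 2.4 gives a linear pair in dimension $2k\le d$ with $\operatorname{Res}(x_n)^2\gtrsim k/n$. This proves (13).

*Step 4. A peak with few returns.* For $d\le5$, the lower bound in (14) follows from (13). So let $k=\lfloor d/2\rfloor-1\ge2$, and put
$$\varepsilon=n^{-1/(2(k+1))},\qquad\eta=(\varepsilon/14)^2.$$
We claim that there are $\omega_1,\dots,\omega_k\in[0,\Omega]$ such that $\Gamma(q)=\frac1k\sum_j\cos(q\omega_j)$ satisfies
$$\mathcal N:=\#\{q\in\mathbb Z:\ 0\le q<\eta n/\rho,\ \ 1-\Gamma(q)<\eta\}\le4\varepsilon\sqrt n/\rho.\tag{16}$$

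Choose the $\omega_j$ independently and uniformly in $[0,\Omega]$. Since $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$, the integral of $\exp(-(1-\cos y)/\eta)$ over a period is at most $4\sqrt\eta$. For $q\ge1$, the interval $[0,q\Omega]$ is covered by at most $1+q\Omega/(2\pi)$ periods. Thus
$$\mathbb E\exp\Big(-\frac{1-\cos(q\omega_1)}\eta\Big)\le4\sqrt\eta\Big(\frac1{q\Omega}+\frac1{2\pi}\Big)\le\frac{5\sqrt\eta}{\min\{1,q\Omega\}}.$$
By Markov's inequality, independence and $5\exp(1)<14$,
$$\mathbb P\big(1-\Gamma(q)<\eta\big)\le\Big(\frac{\varepsilon}{\min\{1,q\Omega\}}\Big)^k.$$
We sum separately over $q=0$, over $0<q\Omega\le1$ and over $q\Omega>1$. Using $k\ge2$, we get
$$\mathbb E\mathcal N\le1+\int_0^\infty\min\Big\{1,\frac{\varepsilon^2}{\Omega^2y^2}\Big\}\,dy+\frac{\eta n}\rho\,\varepsilon^k\le1+\frac{2\varepsilon\sqrt n}\rho+\frac{n\varepsilon^{k+2}}\rho.$$
Since $n\varepsilon^{k+1}=\sqrt n$ and $\varepsilon\sqrt n\ge1$, some choice of frequencies satisfies (16).

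*Step 5. The nonlinear lower bound.* Fix these frequencies. We add one real coordinate, which keeps the early part of the orbit below the level of the final peak. On $X=\mathbb C^k\oplus\mathbb R$ take
$$V=\operatorname{diag}(se^{i\omega_1},\dots,se^{i\omega_k},s^4),\qquad e=\Big(\tfrac1{\sqrt{2k}},\dots,\tfrac1{\sqrt{2k}},-\tfrac1{\sqrt2}\Big),$$
$$\xi_0=\Big(\sqrt{\tfrac2k}\,s^{-n}\big(e^{-in\omega_j}\big)_{j=1}^k,\ \tfrac1{\sqrt2}s^{-4n}\Big).$$
Then $\|e\|=1$, and $\|\xi_0\|^2=2s^{-2n}+\frac12s^{-8n}$ is bounded by an absolute constant. For $0\le q\le n$,
$$\langle e,V^{n-q}\xi_0\rangle=s^{-q}\Gamma(q)-\tfrac12s^{-4q}.$$
We have $s^{-q}\Gamma(q)\le s^{-q}-(1-\Gamma(q))$, $\ s^{-4q}\ge1+4(s^{-q}-1)$ and $s^{-q}-1\ge\rho q/n$. Therefore
$$\langle e,V^{n-q}\xi_0\rangle\le\frac12-(1-\Gamma(q))-\frac{\rho q}n,$$
with equality at $q=0$.

Let $\varphi(y)=\max\{y-\frac12+\eta,0\}$. Then $\varphi(0)=0$, $\varphi_n=\eta$, and $\varphi_t\le\eta$ for $0\le t\le n$. Moreover $\varphi_{n-q}=0$ unless $q$ is counted in (16). Lemma 2.4 gives a pair in dimension $2k+2\le d$ with
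$$\operatorname{Res}(x_n)^2\ge\frac{\eta^2}{8\mathcal N}\gtrsim\frac{\varepsilon^3}{\sqrt n}=n^{-\frac12-\frac3{2(k+1)}}.$$
Since $k+1=\lfloor d/2\rfloor$, this is the lower bound in (14). □

Two gaps remain: the factor $\sqrt{\log n}$ at $\theta=1/2$, and the coefficient of $1/d$ in the exponent in (14).

## 4. Application

We first compare the viscosity and Halpern versions of (2). Take $A=I$, $\gamma=\overline\gamma=M=1$ and $a_n=1/(n+2)$, so that $\theta=1-b$. Table 1 lists the orders given by Theorem 3.1.

| Outer step | Worst-case residual |
|---|---|
| Halpern ($b=0$) | $n^{-1/2}$ |
| viscosity, $0<b<1/2$ | $n^{-1/2}$ |
| viscosity, $b=1/2$ | between $\sqrt{(\log n)/n}$ and $(\log n)/\sqrt n$ |
| viscosity, $1/2<b<1$ | $n^{-(3-2b)/4}$ |
| none ($a_n=0$) | $n^{-1/4}$ |

*Table 1: Orders of $E_n$ under (H1)–(H3).*

Thus the outer step does improve on (1), but a nonconstant contraction can lose part of the gain. The loss already occurs on a single problem.

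**Corollary 4.1.** *Assume (H2), and let $A=I$, $\gamma=1$, $a_n=1/(n+2)$ and $1/2<b<1$. For the linear problem in Step 5 of Theorem 3.1, there is a starting point $x_0$ with the following properties. The choice $f\equiv x_0$ gives $\operatorname{Res}(x_n)=O(n^{-1/2})$, whereas $f(x)=bx+(1-b)x_0$ gives*
$$\limsup_{n\to\infty}\ n^{(3-2b)/4}(\log n)\operatorname{Res}(x_n)=\infty.$$

*Proof.* The first assertion holds for every $x_0$, by Theorem 3.1 with $\theta=1$. For $\theta=1-b$, (12) shows that the vectors $n^{(3-2b)/4}(\log n)P_n$ are unbounded in $\ell^2$. By the uniform boundedness principle, their inner products with some fixed $h$ are unbounded. Take $x_0=(h,0)$ and apply (11). □

Our last statement concerns the Takahashi–Tamura iteration. Its residual is $\max\{\|x_n-Qx_n\|,\|x_n-Rx_n\|\}$, and starting points are taken within distance $1$ of $Fix(Q)\cap Fix(R)$.

**Corollary 4.2.**

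1. *For any prescribed sequences $\lambda_t,\mu_t\in[0,1]$, the worst-case residual of (1) in Hilbert space at step $n\ge1$ is at least $\frac{\sqrt3}4n^{-1/4}$.*
2. *For constant $\lambda,\mu\in(0,1)$, the worst-case residual in $\mathbb R^8$ is $\gtrsim n^{-7/16}$.*
3. *Fix such $\lambda,\mu$ and a sufficiently small $\varepsilon>0$. As $n\to\infty$, the least dimension in which the worst-case residual is at least $\varepsilon n^{-1/4}$ has order $\log n$ for nonexpansive pairs, and order $\sqrt n$ for affine nonexpansive pairs.*

*Proof.* For the first part use the shift pair again. Then (11) holds with $P_n$ equal to the law of a sum of $n$ independent Bernoulli variables with parameters $\lambda_t\mu_t$. By Chebyshev's inequality, a mass of at least $3/4$ lies on at most $3\sqrt n$ integers. Hence $\|P_n\|\ge\frac{\sqrt3}4n^{-1/4}$, and we take $h=P_n/\|P_n\|$.

The second part is (14) with $d=8$.

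For the third part, the upper bound in (14) forces $(\log n)/(d+1)$ to remain bounded, while the lower bound shows that $d=2\lceil\log n\rceil$ suffices when $\varepsilon$ is small. The affine statement follows from (13). □

## References

[1] A. Abkar, M. Shekarbaigi, A synthetic algorithm for families of demicontractive and nonexpansive mappings and equilibrium problems, Filomat 31 (2017) 5891–5908.

[2] F. E. Browder, W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, J. Math. Anal. Appl. 20 (1967) 197–228.

[3] W. Takahashi, T. Tamura, Convergence theorems for a pair of nonexpansive mappings, J. Convex Anal. 5 (1998) 45–56.

[4] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[5] G. Marino, H. K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006) 43–52.

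[6] R. Cominetti, J. A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014) 757–772.

[7] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017) 640–660.

[8] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

[9] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th International Conference on Machine Learning, 2022.

[10] J. M. Borwein, G. Li, M. K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, SIAM J. Optim. 27 (2017) 1–33.

[11] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, arXiv:2612.42517.

[12] I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry, How catastrophic can catastrophic forgetting be in linear regression?, Proc. 35th Conference on Learning Theory, 2022.

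[13] S. Reich, R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, Numer. Algorithms 94 (2023) 1217–1242.

[14] J. P. Contreras, R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, Math. Program. 199 (2023) 343–374.

[15] C. M. Dafermos, M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, J. Funct. Anal. 13 (1973) 97–106.

[16] P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005) 117–136.

[17] G. Marino, H. K. Xu, Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces, J. Math. Anal. Appl. 329 (2007) 336–346.
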